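# The Deep BSDE Method Needs Exponentially Many Time Steps for Pricing with Different Interest Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Option pricing with different borrowing and lending rates is a standard test of the Deep BSDE method. The method converges on this problem in each fixed dimension $d$. We ask how the number $N$ of time steps must grow with $d$ once the network, sampling and optimization errors are removed.

We find a sharp exponential threshold, equal to $e^{d/400}$ for the usual benchmark parameters. Above it, minimizers of the loss give the correct price for all Lipschitz payoffs. Below it, they can price a valuable basket put at zero. The failure also affects ordinary options. An at-the-money put on one of the assets is worth about $4.65$ in every dimension, but for large $d$ and $1/c\le N\le e^{cd}$ the minimizers price it above $97$. For the benchmark payoff itself, the price error tends to infinity on every polynomial grid. The cause is a penalty on the variance of the hedge that is implicit in the discrete loss.

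## 1 Introduction

Consider a market with $d$ independent assets, a lending rate $R^l$ and a borrowing rate $R^b>R^l$. The price of a European option with payoff $g$ solves the semilinear equation [1, 2]

$$
\partial_tu+\frac{\sigma^2}{2}\sum_{i=1}^d x_i^2\partial_i^2u+\max_{R^l\le r\le R^b}r\Big(\sum_{i=1}^d x_i\partial_iu-u\Big)=0,\qquad u(T,\cdot)=g. \tag{1}
$$

E, Han and Jentzen [3] tested the Deep BSDE method on (1) with $d=100$ and

$$
g(x)=\big(\max_i x_i-120\big)^+-2\big(\max_i x_i-150\big)^+. \tag{2}
$$

The theory of the method rests on a posteriori estimates, which bound the error by the step size and the terminal loss [4, 5]. Extensions to strongly coupled systems are given in [6, 7]. Zheng, Yue, Xia and Li [8] solve (1)–(2), which they call the PricingDiffrate equation, with the XNet architecture. They quote the estimates of [5] with constants independent of $d$, and infer that time discretization contributes little to the error.

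Those constants depend on the Lipschitz constant of the generator, which for (1) grows like $\sqrt d$. Gronwall's inequality then produces a factor $e^{Cd}$. Is this factor an artifact of the proof, or does the method need exponentially many steps? Andersson, Andersson and Oosterlee [9, 10] found numerical examples, mostly coupled ones, in which the loss is minimized at a wrong initial value. We know of no earlier proof that the required number of steps is exponential.

**Main contributions.** We assume that the asset drift equals $R^b$, as in [3, 8], and put

$$
I_d=\frac{dT}{2}\Big(\frac{R^b-R^l}{\sigma}\Big)^2 .
$$

1. **A sharp threshold.** Near-minimizers of the loss give the correct price if $N\ge e^{(1+\varepsilon)I_d}$ (Theorem 1). They fail for a fixed-strike basket put if $N\le e^{(1-\varepsilon)I_d}$ (Theorem 2).
2. **Overpricing of standard options.** Unless $N$ is exponential in $d$, on fine grids a put on one asset is priced at nearly its discounted strike or higher (Theorem 3). For the payoff (2), the error is an unbounded multiple of the standard deviation of the payoff (Theorem 4).
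3. **An implicit penalty.** For arbitrary networks, the loss is at least $c/N$ times the integrated variance of the hedge, with $c$ independent of $d$ (Proposition 1).

Several ideas have precedents. The mean square error of discrete hedging is in general no smaller than order $1/N$ [11]. Park and Tu [12] identified a Hessian bias in Euler-discretized BSDE losses for smooth solution networks. Proposition 1 is a bound of this kind that needs no smoothness and allows the generator to contribute an arbitrarily large drift. Our constructions use the diversification behind asymptotic arbitrage in large markets [13]. The truncation of the likelihood ratio in Lemma 2 follows Chatterjee and Diaconis [14].

**Outline of the article.** Section 2 describes the method. Section 3 proves the threshold, and Section 4 proves the overpricing results. Section 5 concludes. The longer proofs are in the appendices.

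## 2 Deep BSDE Method

Fix $T,\sigma,\xi_0>0$ and $0\le R^l<R^b=\mu$. Put $\lambda=(R^b-R^l)/\sigma$, $\mathbf 1=(1,\dots,1)$ and $\xi=\xi_0\mathbf 1$. The benchmark values are

$$
T=\tfrac12,\quad \sigma=0.2,\quad \xi_0=100,\quad R^l=0.04,\quad R^b=0.06,
$$

for which $I_d=d/400$.

Throughout, $d\ge2$. The positive constants $C,c$ may depend on fixed parameters, but never on $d$, $N$ or the networks. We write $\|\cdot\|$ for the $L^2(\mathbb P)$ norm and $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm. The variance of a vector is the sum of the variances of its coordinates.

### 2.1 Forward Backward Stochastic Differential Equation

Let $W$ be a $d$-dimensional Brownian motion and $X_t^i=\xi_0\exp((\mu-\sigma^2/2)t+\sigma W_t^i)$. The price is $u(0,\xi)=Y_0$, where

$$
Y_t=g(X_T)+\int_t^Tf(Y_s,Z_s)\,ds-\int_t^TZ_s\cdot dW_s .
$$

With $p(z)=\mathbf 1\cdot z/\sigma$ and $\Theta(a)=\max(R^la,R^ba)$, the generator is

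$$
f(y,z)=-\mu p(z)+\Theta(p(z)-y)=-\mu y+(R^b-R^l)\,(y-p(z))^+ . \tag{3}
$$

For any two points there is an $r\in[R^l,R^b]$ such that

$$
f(y,z)-f(y',z')=-r(y-y')+\vartheta\cdot(z-z'),\qquad \vartheta=\frac{r-\mu}{\sigma}\mathbf 1,\quad |\vartheta|\le\lambda\sqrt d. \tag{4}
$$

We use the standard existence, stability and comparison theorems for Lipschitz BSDEs [2].

**Assumption 1.** We have $g(X_T)=G(W_T)$, where $G$ is locally Lipschitz and $|G(W_T)|+|\nabla G(W_T)|\le C_g(1+\sum_iX_T^i)$, with $C_g$ independent of $d$.

This covers uniformly Lipschitz payoffs with $g(0)$ bounded, and every example below.

### 2.2 Implementation of the Deep BSDE Method

Let $h=T/N$, $t_n=nh$ and $\Delta W_n=W_{t_{n+1}}-W_{t_n}$. The assets are sampled exactly. A *strategy* consists of a number $y_0$ and Borel maps $\phi_n:\mathbb R^d\to\mathbb R^d$ for which

$$
Z_n^\pi=\sigma\operatorname{diag}(X_{t_n})\,\phi_n(X_{t_n})
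$$

is square integrable. Thus $Z_n^\pi$ is an arbitrary square-integrable function of $W_{t_n}$. The scheme and its loss are

$$
Y_0^\pi=y_0,\qquad Y_{n+1}^\pi=Y_n^\pi-hf(Y_n^\pi,Z_n^\pi)+Z_n^\pi\cdot\Delta W_n,\qquad \ell=\|Y_N^\pi-g(X_T)\|^2 .
$$

The method minimizes $\ell$ and returns $y_0$.

By (4), the map $y\mapsto y-hf(y,z)$ has slope at least one. By (4) and Gronwall's inequality, two strategies with the same $y_0$ satisfy

$$
\|Y_N^\pi-\widetilde Y_N^\pi\|^2\le Cd\,h\sum_n\|Z_n^\pi-\widetilde Z_n^\pi\|^2 . \tag{5}
$$

### 2.3 Network Architecture

We impose a very mild bound on the network outputs. A strategy is *admissible* if $|\phi_n^i|\le\Lambda:=\exp(d^{2/3})$ for all $n$ and $i$. Let $\ell_*$ be the infimum of the loss over admissible strategies. An admissible strategy is a *near-minimizer* if

$$
\ell\le2\ell_*+e^{-d^2}.
$$

The bound is needed only for the positive result. Theorems 2–4 hold with the same proofs if it is dropped.

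An XNet [15] of width $L$ is a map

$$
x\mapsto\operatorname{Re}\sum_{k=1}^L\frac{\alpha_k}{a_k\cdot x+c_k+\mathrm ie_k},\qquad \alpha_k\in\mathbb C^d,\quad e_k\ne0 .
$$

One-hidden-layer networks with a bounded nonconstant activation are dense in $L^2$ of every finite measure [16]. By (5), $\ell_*$ is therefore also the infimum over XNets of arbitrary width with outputs clipped to $[-\Lambda,\Lambda]$. This holds both for one network per time step and for a single network with input $(t,x)$, the two designs of [8].

## 3 Convergence of the Deep BSDE Method

### 3.1 Convergence Analysis above the Threshold

The first lemma shows that polynomially many steps suffice to represent the true solution with a small loss.

**Lemma 1 (Consistency).** *Under Assumption 1, there is an admissible strategy with $y_0=u(0,\xi)$ and $\ell\le d^Ch+Ce^{-cd^{4/3}}$. Moreover, $|u(0,\xi)|\le Cd$.*

**Lemma 2 (A posteriori estimate).** *Under Assumption 1, every admissible strategy satisfies, for all $s>0$,*

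$$
|y_0-u(0,\xi)|\le e^{(I_d+s)/2}\sqrt\ell+C\big(|y_0|+d^C\Lambda\big)\big(\sqrt h+e^{-s^2/(8I_d)}\big).
$$

Both lemmas are proved in Appendix A.

**Theorem 1 (Convergence above the threshold).** *Let Assumption 1 hold and fix $\varepsilon>0$. For all large $d$ and all $N\ge e^{(1+\varepsilon)I_d}$, every near-minimizer satisfies $|y_0-u(0,\xi)|\le e^{-cd}$.*

*Proof.* Take $s=\varepsilon I_d/2$ in Lemma 2. The first term is exponentially small in $d$ by Lemma 1. The last factor of the second term is also exponentially small, while $d^C\Lambda=e^{o(d)}$. Use $|y_0|\le Cd+|y_0-u(0,\xi)|$ and absorb the latter summand into the left side. ∎

### 3.2 The Variance Penalty in the Loss

A discrete stochastic integral with a nonconstant Markov integrand cannot be cancelled by functions of single grid values, however large those functions are.

**Lemma 3.** *Let $\mathcal M=\sum_{n<N}\zeta_n(W_{t_n})\cdot\Delta W_n$ and $F=\mathcal M+\sum_{n\le N}B_n(W_{t_n})$, with all terms square integrable. Let $\mathcal M_1=\sum_n\mathbb E[\zeta_n(W_{t_n})]\cdot\Delta W_n$. Then*

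$$
\|\mathcal M-\mathcal M_1\|^2=h\sum_n\operatorname{Var}\zeta_n(W_{t_n})\le(2N-1)\|F\|^2 .
$$

The proof is in Appendix B. Put $\rho=1+\mu h$.

**Proposition 1 (Variance penalty).** *Every strategy satisfies*

$$
h\sum_n\operatorname{Var}Z_n^\pi\le CN\ell . \tag{6}
$$

*If $\psi\ge0$ is a square-integrable function of $W_T$ with $\mathbb E\psi=1$ and $\mathbb E[\psi W_T]=0$, then also*

$$
\rho^Ny_0\ge\mathbb E[\psi\,g(X_T)]-C\|\psi\|\sqrt{N\ell}. \tag{7}
$$

*The constants do not depend on $g$.*

*Proof.* Condition on $\mathcal G_n=\sigma(W_{t_n},\dots,W_{t_N})$. Then $Y_N^\pi$ is a function of $Y_n^\pi$ with slope at least one. The conditional law of $Y_n^\pi$ depends only on $W_{t_n}$, and $g(X_T)$ is $\mathcal G_n$-measurable. Hence

$$
\big\|Y_n^\pi-\mathbb E[Y_n^\pi\mid W_{t_n}]\big\|^2\le\mathbb E\operatorname{Var}(Y_N^\pi\mid\mathcal G_n)\le\ell . \tag{8}
$$

Let $\mathcal M=\sum_n\rho^{N-1-n}Z_n^\pi\cdot\Delta W_n$. By (3),

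$$
Y_N^\pi-g(X_T)=\rho^Ny_0+\mathcal M-(R^b-R^l)\,h\sum_n\rho^{N-1-n}\big(Y_n^\pi-p(Z_n^\pi)\big)^+-g(X_T). \tag{9}
$$

Let $F$ be the right side with each $Y_n^\pi$ replaced by $\mathbb E[Y_n^\pi\mid W_{t_n}]$. It has the form required in Lemma 3, and (8) gives $\|F\|\le C\sqrt\ell$. Thus $\|\mathcal M-\mathcal M_1\|^2\le CN\ell$, which implies (6).

For (7), multiply (9) by $\psi$, take expectations and discard the nonnegative sum. The term $\mathbb E[\psi\mathcal M_1]$ vanishes because $\mathbb E[\Delta W_n\mid W_T]=W_T/N$. Apply Cauchy–Schwarz to $\mathcal M-\mathcal M_1$ and to $Y_N^\pi-g(X_T)$. ∎

### 3.3 Failure below the Threshold

**Lemma 4.** *Every strategy satisfies $|y_0|\le Cd\sqrt N\,\|Y_N^\pi\|$.*

*Proof.* Let $Y'$ be the scheme started at $y_0$ with the deterministic controls $z_n=\mathbb EZ_n^\pi$. By (5), and (6) with $g=0$,

$$
\|Y_N'\|\le C\sqrt{dN}\,\|Y_N^\pi\| .
$$

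The variable $Y_N'$ is a Lipschitz function of the independent Gaussians $z_n\cdot\Delta W_n$, and each partial derivative is at least one. Let $S$ be the sum of these Gaussians. Integration by parts gives $\mathbb E[Y_N'S]\ge\mathbb ES^2$, so $\|S\|\le\|Y_N'\|$.

Finally, let $Y''$ be the scheme started at $y_0$ with zero controls. Since $f(0,0)=0$, we have $|Y_N''|\ge|y_0|$. By (5),

$$
|y_0|\le\|Y_N'\|+C\sqrt d\,\|S\|\le C\sqrt d\,\|Y_N'\| . \qquad ∎
$$

**Theorem 2 (Failure below the threshold).** *Fix $\varepsilon\in(0,1)$ and let $\kappa=\sqrt{1-\varepsilon/2}$. Consider the geometric basket put*

$$
g(x)=\Big(K-\big(\textstyle\prod_ix_i\big)^{1/d}\Big)^+,\qquad K=\xi_0\,e^{(\mu-\sigma^2/2-\kappa\sigma\lambda)T}.
$$

*Then $\liminf_{d\to\infty}u(0,\xi)>0$. However, for $N\le e^{(1-\varepsilon)I_d}$, every near-minimizer satisfies $|y_0|\le Cd\,e^{-\varepsilon I_d/4}$.*

*Proof.* We have $f(y,z)\ge-R^ly-\lambda\mathbf 1\cdot z$. By comparison, $u(0,\xi)$ is at least the Black–Scholes price at rate $R^l$. By the law of large numbers, that price tends to $\xi_0e^{-\sigma^2T/2}(e^{(1-\kappa)\sigma\lambda T}-1)>0$.

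The payoff vanishes unless $d^{-1}\sum_iW_T^i<-\kappa\lambda T$. Hence $\|g(X_T)\|^2\le K^2e^{-\kappa^2I_d}$. The zero strategy gives $\ell_*\le\|g(X_T)\|^2$, so a near-minimizer has $\|Y_N^\pi\|\le Ce^{-\kappa^2I_d/2}$. Now apply Lemma 4. ∎

**Remark 1.** The proof compares only with the zero strategy. Theorem 2 therefore holds for minimization over any class containing it, including XNets and feedforward networks of any prescribed size.

## 4 Overpricing of Standard Options

The option in Theorem 2 pays only on a rare event. We now show a second kind of failure, which affects options that pay on typical paths.

By (3), a large short position spread over all assets loses money at a rate proportional to its size. Its variance carries a factor $1/d$. A strategy can therefore start with too much capital, hold no hedge for most of the time, and discard the surplus shortly before maturity. This avoids almost all of the discrete hedging error, so the loss prefers it to the true hedge.

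### 4.1 Strategies with Loss of Smaller Order than the Step Size

**Lemma 5.** *Let $g$ be the put $(K-x_1)^+$ or the payoff (2). For all large $d$, all $N$, and all $\tau\in[d^{-1/2},T/8]$,*

$$
\ell_*\le\Xi_d\Big(h\sqrt\tau+\frac{h}{d\tau^2}+\frac{h^2}{\tau^4}+\frac{e^{-cd\tau^2}}{\tau}\Big).
$$

*Here $\Xi_d$ does not depend on $N$ or $\tau$. It is a constant for the put and is $d^{o(1)}$ for (2).*

The construction is in Appendix C. The parameter $\tau$ sets the length of the final period in which the surplus is discarded.

### 4.2 A Put on One Asset

For $g(x)=(K-x_1)^+$, the true price is the Black–Scholes price at rate $R^l$ in every dimension (see Step 1 of Appendix C).

**Theorem 3 (Overpricing of a put).** *Let $g(x)=(K-x_1)^+$ and $0<\delta<K$. There is $c_\delta>0$ such that, for all large $d$ and all $N$ with $1/c_\delta\le N\le e^{c_\delta d}$, every near-minimizer satisfies*

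$$
y_0\ge e^{-R^bT}(K-\delta).
$$

*Proof.* For an integer $j\ge2$, choose a bounded density $\psi=\psi(W_T^1)$ under which $W_T^1$ has the following law. With probability $1-1/j$ it is uniform on a unit interval centered at $-j$. With probability $1/j$ it is uniform on a unit interval centered at $j(j-1)$.

Then $\mathbb E[\psi W_T]=0$. Fix $j$ so large that $\mathbb E[\psi g(X_T)]\ge K-\delta/2$. The norm $\|\psi\|$ does not depend on $d$. By (7) and $\rho^N\le e^{R^bT}$, it suffices to make $N\ell$ smaller than a fixed positive constant.

In Lemma 5, first fix a small $\tau$. Then choose $c_\delta$ small compared with $\tau^4$ and smaller than $c\tau^2$. Finally take $d$ large. ∎

For the benchmark parameters and $K=100$, the true price is about $4.65$, whereas $e^{-R^bT}K\approx97.04$.

On a fixed grid, the effect already occurs for narrow networks, including those of width $L=d$ used in [8].

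**Proposition 2 (Narrow XNets).** *Let $g$ and $\delta$ be as in Theorem 3, and fix a sufficiently large $N$. There is an $L_0$, independent of $d$, such that the following holds for all large $d$ and all $L\ge L_0$. Among strategies with one XNet of width $L$ per step, any whose loss is at most twice the infimum has $y_0\ge e^{-R^bT}(K-\delta)$.*

*Proof.* By the preceding proof, it suffices to find such a strategy with $\ell\le Ch^{3/2}$. Set $\phi_n=0$ for $n<N-1$ and choose $y_0$ so that $Y_{N-1}^\pi=K$. At $t=t_{N-1}$, use $\phi^1=\varphi_1(x_1)$ and $\phi^i=\varphi_2(x_1)/(d-1)$ for $i\ge2$. As $d\to\infty$, $Y_N^\pi$ converges in $L^2$ to

$$
\rho K-h(R^b-R^l)\big(K-X_t^1\varphi_1-\xi_0e^{\mu t}\varphi_2\big)^++\sigma X_t^1\varphi_1\,\Delta W_{N-1}^1 .
$$

Since $g\le K$, we can choose $\varphi_1,\varphi_2$ so that this equals $\mathbb E_t[G]+\mathbb E_t[G']\,\Delta W_{N-1}^1$. Here $G$ is viewed as a function of $W_T^1$, and $\mathbb E_t$ is conditional expectation at time $t$.

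By the Gaussian Poincaré inequality, the limiting loss is at most $h\,\|G'-\mathbb E_tG'\|^2$. This is $O(h^{3/2})$, because $G'$ is bounded and is Lipschitz apart from one jump. Finally, approximate $X_t^1\varphi_1$ and $\varphi_2$ in $L^2$ using univariate XNets. Their widths do not depend on $d$. ∎

### 4.3 The PricingDiffrate Payoff

Define $\beta>0$ by $d\,e^{-\beta^2/2}=\sqrt{2\pi}\,\beta$, so that $\beta\sim\sqrt{2\log d}$. Put

$$
b_d=\xi_0e^{(\mu-\sigma^2/2)T+\sigma\sqrt T\beta},\qquad a_d=\sigma\sqrt T\,b_d/\beta .
$$

These are the location and scale of $M=\max_iX_T^i$. Both tend to infinity and are $d^{o(1)}$.

**Theorem 4 (Divergence for the benchmark payoff).** *Let $g$ be given by (2), and fix $\varepsilon\in(0,1)$. The standard deviation of $g(X_T)$ is $O(a_d)$. If $d^\varepsilon\le N\le\exp(d^{1-\varepsilon})$, then, as $d\to\infty$, every near-minimizer satisfies*

$$
y_0-u(0,\xi)\ge\big(e^{-R^bT}-o(1)\big)\,a_d\log\log d .
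$$

*Proof.* The variables $\eta_i=\beta(W_T^i/\sqrt T-\beta)$ have density $d^{-1}e^{-y-y^2/(2\beta^2)}$. Thus $\mathbb P(\eta_i>y)\le e^{-y}/d$ for all $y$. Their distribution function $\Phi$ is log-concave and $\Phi'(0)=1/d$, so $\Phi(-y)^d\le e^{-y}$ for $y\ge0$.

It follows that $\eta=\max_i\eta_i$ satisfies $\mathbb P(|\eta|>y)\le2e^{-y}$. Since $M=b_de^{\sigma\sqrt T\eta/\beta}$, we obtain $\|M-b_d\|=O(a_d)$. The payoff is a 1-Lipschitz function of $M$, which proves the first claim.

Next, $g(X_T)\le180-M$. Comparison and Step 1 of Appendix C give

$$
u(0,\xi)\le180e^{-R^lT}-e^{-\mu T}\,\mathbb EM=-e^{-\mu T}b_d+O(a_d). \tag{10}
$$

Lemma 5 with $\tau=d^{-\varepsilon/5}$ gives $N\ell\le d^{-\varepsilon/10+o(1)}$. Let $z=\log\log d-\log\log\log d$ and

$$
A=\big\{\max_i|W_T^i|\le\sqrt T(\beta-z/\beta)\big\}.
$$

Then $\mathbb P(A)\ge(1-2e^z/d)^d=d^{-o(1)}$. The event $A$ is symmetric, so (7) applies to $\psi=1_A/\mathbb P(A)$, and its error term tends to zero.

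On $A$ we have $M\le b_d-(1-o(1))a_dz$, and always $g(X_T)\ge-M$. Therefore

$$
\rho^Ny_0\ge-b_d+(1-o(1))a_dz .
$$

Since $\rho^N=e^{\mu T}+O(h)$ and $hb_d\to0$, subtracting (10) completes the proof. ∎

**Remark 2.** Theorem 4 measures the error against the fluctuations of the payoff. It gives no lower bound of constant size on the error relative to $|u(0,\xi)|$.

## 5 Conclusion

For pricing with different interest rates, the Deep BSDE method requires $\exp((1+o(1))I_d)$ time steps in the worst case over payoffs satisfying Assumption 1. Polynomial grids already represent the true solution with a small loss, but strategies with a wrong price can achieve a smaller one. Wider networks and more samples do not remove this error, because it is present in the exact minimization problem.

The results are asymptotic in $d$. For the benchmark, $I_{100}=1/4$, so they are compatible with the accurate computations reported in [3, 8]. They concern global near-minimizers, and we do not claim that gradient training finds them. They also use the fact that the networks see only $(t,X_t)$. Whether supplying $Y_n^\pi$ as an additional input removes the exponential threshold remains open.

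## Appendix A: Proofs of the Estimates above the Threshold

Given a progressive process $r_t\in[R^l,R^b]$, define $\vartheta_t$ as in (4). Let $\mathbb Q$ be the measure under which $W^{\mathbb Q}=W-\int\vartheta\,dt$ is a Brownian motion. Under $\mathbb Q$ the assets have drift $r_t\le\mu$, so each has moments bounded independently of $d$.

**Clipping.** Suppose a strategy satisfies $|Z_n^\pi|\le C(1+\sum_iX_{t_n}^i)$. For large $d$, a coordinate of $\phi_n(X_{t_n})$ can exceed $\Lambda$ in modulus only if $\max_i|W_{t_n}^i|\ge cd^{2/3}$. By Cauchy–Schwarz and (5), clipping changes $\sqrt\ell$ by at most $Ce^{-cd^{4/3}}$.

*Proof of Lemma 1.* Fix $d$ and $N$. Approximate $G(W_T)$ in $L^2$ using functions in $C_c^\infty$ that satisfy Assumption 1 with constant $CC_g$. Approximate $\Theta$ uniformly by mollifications, whose slopes remain in $[R^l,R^b]$. At fixed $d$ and $N$, the resulting changes in the price and in $\sqrt\ell$ are arbitrarily small. It therefore suffices to prove uniform bounds for smooth data.

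For smooth data with bounded derivatives, the differentiability theorem of [17] shows that $Y_t$ is a differentiable function of $W_t$, that $Z_t$ is its gradient, and that

$$
dZ_t=(r_tZ_t-\Gamma_t\vartheta_t)\,dt+\Gamma_t\,dW_t,\qquad Z_T=\nabla G(W_T).
$$

Here $r_t=\Theta'(p(Z_t)-Y_t)$ and $\Gamma$ is a square-integrable matrix process. Hence

$$
|Z_t|\le\mathbb E_t^{\mathbb Q}|\nabla G(W_T)|\le C\Big(1+\sum_iX_t^i\Big).
$$

Linearizing the generator against $(0,0)$ gives the same bound for $Y_t$. In particular, $|Y_0|\le Cd$.

Itô's formula under $\mathbb P$ gives

$$
\mathbb E\int_0^T|\Gamma|^2dt\le\mathbb E|Z_T|^2+2\lambda\sqrt d\;\mathbb E\int_0^T|Z||\Gamma|\,dt .
$$

By Young's inequality, the left side is at most $d^C$. The equations for $Y$ and $Z$ now imply

$$
\sum_n\int_{t_n}^{t_{n+1}}\big(\|Y_t-Y_{t_n}\|^2+\|Z_t-Z_{t_n}\|^2\big)\,dt\le d^Ch .
$$

Take $y_0=Y_0$ and $Z_n^\pi=Z_{t_n}$. Only the Lipschitz constant in $y$ enters the exponent in Gronwall's inequality, so $\ell\le d^Ch$. Clipping completes the proof. ∎

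*Proof of Lemma 2.* On $[t_n,t_{n+1})$, set $\widehat Z_t=Z_n^\pi$ and

$$
\widehat Y_t=Y_n^\pi-(t-t_n)f(Y_n^\pi,Z_n^\pi)+Z_n^\pi\cdot(W_t-W_{t_n}).
$$

Define $r_t$, and hence $\mathbb Q$, by applying (4) to $(\widehat Y_t,\widehat Z_t)$ and $(Y_t,Z_t)$. Let $\mathcal R=Y_N^\pi-g(X_T)$. Itô's formula for $e^{-\int_0^t r}(\widehat Y_t-Y_t)$ gives

$$
|y_0-u(0,\xi)|\le\mathbb E^{\mathbb Q}|\mathcal R|+R^b\sum_n\int_{t_n}^{t_{n+1}}\mathbb E^{\mathbb Q}|\widehat Y_t-Y_n^\pi|\,dt .
$$

Put $J=|y_0|+d^C\Lambda$. Admissibility bounds $Z_n^\pi$ in $L^2(\mathbb Q)$ by $C\sqrt d\,\Lambda$. Gronwall's inequality then bounds $Y_n^\pi$ and $\mathcal R$ in $L^2(\mathbb Q)$ by $CJ$. The sum above is therefore at most $CJ\sqrt h$.

The density $D=d\mathbb Q/d\mathbb P$ satisfies

$$
\log D=\int_0^T\vartheta\cdot dW^{\mathbb Q}+\frac12\int_0^T|\vartheta|^2dt,\qquad \int_0^T|\vartheta|^2dt\le2I_d .
$$

The exponential martingale inequality gives $\mathbb Q(D>e^{I_d+s})\le e^{-s^2/(4I_d)}$. Split according to this event and apply Cauchy–Schwarz under $\mathbb Q$ to each part:

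$$
\mathbb E^{\mathbb Q}|\mathcal R|\le\big(\mathbb E[D\mathcal R^2;\,D\le e^{I_d+s}]\big)^{1/2}+CJe^{-s^2/(8I_d)}\le e^{(I_d+s)/2}\sqrt\ell+CJe^{-s^2/(8I_d)} . \qquad ∎
$$

## Appendix B: Proof of the Variance Inequality

*Proof of Lemma 3.* For $\gamma\in\mathbb N_0^d$, let $\mathrm{He}_\gamma(\cdot\,;t)$ be the monic Hermite polynomial for the Gaussian law with covariance $t\,\mathrm{Id}$. For an array $\alpha=(\alpha_0,\dots,\alpha_{N-1})$ of such multi-indices, put

$$
P_\alpha=\prod_j\frac{\mathrm{He}_{\alpha_j}(\Delta W_j;h)}{\alpha_j!}.
$$

In this appendix $|\alpha|$ denotes total degree. The $P_\alpha$ form an orthogonal basis for square-integrable functions of the increments, and $\|P_\alpha\|^2=h^{|\alpha|}/\alpha!$. Let $F_\alpha$ and $\mathcal M_\alpha$ be the coefficients of $F$ and $\mathcal M$. The part of $\mathcal M$ of degree at least two is $\mathcal M-\mathcal M_1$.

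Partition the arrays of degree at least two into classes, according to their sum $\gamma=\sum_j\alpha_j$ and the last index $m$ with $\alpha_m\ne0$. The addition formula

$$
\frac{\mathrm{He}_\gamma(W_{t_n};t_n)}{\gamma!}=\sum_{\substack{\alpha_0+\dots+\alpha_{n-1}=\gamma\\ \alpha_j=0\text{ for }j\ge n}}P_\alpha
$$

shows that the coefficients of $\sum_nB_n(W_{t_n})$ are constant on each class.

Fix a class and call this constant $b$, so that $F_\alpha=b+\mathcal M_\alpha$. Each term of $\mathcal M$ is linear in its last increment. Hence $\mathcal M_\alpha=0$ unless $|\alpha_m|=1$.

Let $k=|\gamma|\ge2$. By the multinomial theorem, the sum of $\|P_\alpha\|^2$ over the arrays of the class with $|\alpha_m|=j$ is

$$
\omega_j=\frac{h^k}{\gamma!}\binom kj m^{k-j}.
$$

Thus $\omega_1=\frac{2m}{k-1}\,\omega_2\le(2N-2)\,\omega_2$.

Let $E_j$ be the contribution of these arrays to $\|F\|^2$. Then $E_2=b^2\omega_2$. By the triangle inequality, the contribution of the class to $\|\mathcal M\|^2$ is at most

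$$
\big(\sqrt{E_1}+|b|\sqrt{\omega_1}\big)^2\le\big(\sqrt{E_1}+\sqrt{(2N-2)E_2}\big)^2\le(2N-1)(E_1+E_2).
$$

Summing over the classes proves the lemma. ∎

## Appendix C: Construction of the Overpricing Strategies

This appendix proves Lemma 5. We allow $\Xi_d$ to change from line to line. Derivatives are taken in the Brownian coordinates $w$, and functions inside expectations and norms are evaluated at $(t,W_t)$ unless stated otherwise. Write

$$
s=T-t,\qquad \partial=\sum_i\partial_{w_i},\qquad \mathcal A=R^l+\lambda\partial .
$$

**Step 1: A family of exact solutions.** Define $c_0$, $H$ and $\bar w$ as follows.

- For the put, $c_0=K$, $H(W_T)=\min(K,X_T^1)$, and $\bar w$ is the average of $w_2,\dots,w_d$.
- For (2), $c_0=180$, $H(W_T)=M$, and $\bar w$ is the average of all coordinates.

In both cases $H$ is nonnegative and nondecreasing in each coordinate. Moreover,

$$
|\nabla H|\le\partial H\le\sigma H,\qquad H-\partial H/\sigma\le c_0,\qquad \partial\bar w=1,\qquad |\nabla\bar w|^2\le2/d .
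$$

For a smooth nondecreasing $\chi:\mathbb R\to[0,1]$ with bounded derivatives, put

$$
V(w)=c_0-\chi(\bar w)H(w),\qquad v(t,w)=e^{-R^ls}\,\mathbb E\,V(w-\lambda s\mathbf 1+W_s).
$$

Then $\partial_tv+\frac12\operatorname{tr}D^2v=\mathcal Av$. Also,

$$
V-\partial V/\sigma=c_0-\chi\,(H-\partial H/\sigma)+\chi'H/\sigma\ge0 .
$$

Since $\partial$ commutes with Gaussian averaging, $v\ge\partial v/\sigma=p(\nabla v)$. By (3), $f(v,\nabla v)=-\mathcal Av$. Thus $v(t,W_t)$ solves the nonlinear BSDE with terminal value $V(W_T)$.

Taking $\chi\equiv1$ gives the true price of the put. For $H=M$, we have $H(w+a\mathbf 1)=e^{\sigma a}H(w)$, and $\chi\equiv1$ gives the price of $180-M$ used in (10).

From now on, take $\chi=0$ on $(-\infty,-2\lambda\tau]$ and $\chi=1$ on $[-\lambda\tau,\infty)$, with $|\chi^{(j)}|\le C\tau^{-j}$ for $j=1,2$. Then $V(W_T)=g(X_T)$ unless $\bar W_T<-\lambda\tau$ or, for (2), $M<150$. These events have probability at most $e^{-cd\tau^2}$.

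Every fixed moment of $M$ is $d^{o(1)}$, because $\mathbb EM^j\le d\,\mathbb E(X_T^1)^j$ for arbitrarily large $j$. Hence

$$
\|V(W_T)-g(X_T)\|^2\le\Xi_d\,e^{-cd\tau^2}. \tag{11}
$$

**Step 2: The discretization error.** Use $y_0=v(0,0)$ and $Z_n^\pi=\nabla v(t_n,W_{t_n})$. Let $e_n=Y_n^\pi-v(t_n,W_{t_n})$. By (4),

$$
e_{n+1}=(1+hr_n)e_n-\epsilon_n,\qquad
\epsilon_n=\int_{t_n}^{t_{n+1}}(\mathcal Av_t-\mathcal Av_{t_n})\,dt+\int_{t_n}^{t_{n+1}}(\nabla v_t-\nabla v_{t_n})\cdot dW_t .
$$

Here $r_n\in[R^l,R^b]$, and a subscript $t$ means evaluation at $(t,W_t)$. Gronwall's inequality gives $\|e_N\|\le C\max_n\|\sum_{j<n}\epsilon_j\|$.

The functions $\nabla v$ and $\mathcal Av$ solve the same linear equation as $v$. Thus $d\nabla v_t=\nabla\mathcal Av\,dt+D^2v\,dW_t$, and the first integral in $\epsilon_n$ equals

$$
\int_{t_n}^{t_{n+1}}(t_{n+1}-t)\big(\mathcal A^2v\,dt+\nabla\mathcal Av\cdot dW_t\big).
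$$

Itô's isometry and Cauchy–Schwarz now give

$$
\|e_N\|^2\le C\int_0^T\Big(h\|D^2v\|^2+h^2\|\nabla\mathcal Av\|^2+h^2\|\mathcal A^2v\|^2\Big)dt . \tag{12}
$$

The next two steps bound these integrals. Their finiteness justifies the calculation up to $t=T$.

**Step 3: Factorization.** Let

$$
m(t,w)=e^{-R^ls}\,\mathbb EH(w-\lambda s\mathbf 1+W_s),\qquad q(t,w)=\big(\mathbb EH(w-\lambda s\mathbf 1+W_s)^2\big)^{1/2}.
$$

Then

$$
v=c_0e^{-R^ls}-B(t,\bar w)\,m(t,w),\qquad B(t,a)=\mathbb E\,\chi(a-\lambda s+\nu s+\bar W_s).
$$

For the put, this holds with $\nu=0$ by independence. For (2), it holds with $\nu=\sigma/d$: the variable $\bar W_s$ is independent of $W_s-\bar W_s\mathbf 1$ and enters $H$ only through the factor $e^{\sigma\bar W_s}$.

We have $0\le B\le1$, and the first two derivatives of $B$ in $a$ are bounded by $C\tau^{-1}$ and $C\tau^{-2}$. For $s\ge4\tau$ and large $d$,

$$
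\mathbb EB(t,\bar W_t)\le\mathbb P(\bar W_T>\lambda\tau)\le e^{-cd\tau^2}. \tag{13}
$$

The bounds on $H$ give

$$
m+|\nabla m|+|\partial m|\le Cq,\qquad |D^2m|\le Cs^{-1/2}q,\qquad \mathbb Eq^4\le\Xi_d . \tag{14}
$$

The middle inequality follows from Gaussian integration by parts and Bessel's inequality, applied to each coordinate of $\nabla H$.

We also need the sharper estimate

$$
\|D^2m\|^2\le\Xi_d\,s^{-1/2}\qquad(t\ge T/2). \tag{15}
$$

For the put, $H''$ is a bounded function plus a multiple of one point mass. The square of the heat kernel at time $s$, evaluated at any translate of $W_t^1$, has expectation at most $Cs^{-1/2}$. This proves (15), in fact for all $t<T$.

For (2), $m$ is convex, so $|D^2m|\le\operatorname{tr}D^2m$. By (14), $|D^2m|^2\le Cs^{-1/2}q\operatorname{tr}D^2m$. Both $\nabla q$ and $\nabla m$ have nonnegative coordinates, and $\partial m=\sigma m$. Integration by parts therefore gives

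$$
\mathbb E[q\operatorname{tr}D^2m]=\frac1t\,\mathbb E[q\,W_t\cdot\nabla m]-\mathbb E[\nabla q\cdot\nabla m]\le\frac\sigma t\,\mathbb E\big[q\,m\max_i|W_t^i|\big]\le\Xi_d .
$$

This proves (15) in the second case.

**Step 4: Conclusion.** The product rule and $d\tau^2\ge1$ give

$$
|D^2v|\le B\,|D^2m|+\frac{Cq}{\tau\sqrt d}.
$$

Use (15) for $s\le4\tau$. For $s\ge4\tau$, use (13), (14) and Cauchy–Schwarz. This yields

$$
\int_0^T\|D^2v\|^2dt\le\Xi_d\Big(\sqrt\tau+\frac1{d\tau^2}+\frac{e^{-cd\tau^2}}\tau\Big).
$$

For the put, $|\nabla\partial m|=|\partial^2m|=|D^2m|$. For (2), both quantities are at most $Cq$, since $\partial m=\sigma m$. In either case the product rule gives

$$
\int_0^T\big(\|\nabla\mathcal Av\|^2+\|\mathcal A^2v\|^2\big)dt\le\Xi_d\,\tau^{-4}.
$$

Substituting these estimates into (12) and adding (11) gives the loss bound of Lemma 5.

Finally, $|Z_n^\pi|\le Cq\le C(1+\sum_iX_{t_n}^i)$. The clipping argument of Appendix A makes the strategy admissible, and its cost is absorbed by the last term of the bound. ∎
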